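# RESTRICTED ISOMETRY AND STABILITY OF ITERATIVELY REWEIGHTED LEAST SQUARES FOR GENERAL INCOHERENT MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns iteratively reweighted least squares (IRLS for short) for noisy low rank matrix recovery when the matrix restricted isometry property (M-RIP for short) fails. Cai and Li (2017) [5] analyzed the stability of IRLS under the M-RIP, and proposed extensions to matrix completion, phase retrieval and low rank plus sparse decomposition. We treat incoherent versions of these problems together. Fix an $n_1\times n_2$ matrix $M$ of coherence at most $\nu$ with respect to an arbitrary finite frame with lower frame bound one. For $0<\delta\le 1/10$, sample $m\gtrsim\delta^{-2}\nu\log^2(n_1+n_2)\log^4(2m)$ frame elements at random. We prove that, with high probability, the samples preserve the frame distance from $M$ to every matrix of coherence at most $\nu$, up to a factor $1\pm\delta$. On the same event, an IRLS algorithm with constrained weights converges from every starting point. Its limit has Frobenius error at most $(1+2\delta)\|z\|_2$, simultaneously for all noise vectors $z$. Nothing is assumed about the nonzero singular values of $M$ or the size of the noise, and for tight frames the leading constant one is optimal. We also treat unbounded independent measurements with small leverage, random noise, and sufficiently sparse gross errors.

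## 1. Introduction.

### 1.1. Low rank matrix recovery.

Recommendation systems, quantum state tomography, sensor localization and blind deconvolution all require the recovery of a low rank matrix $M\in\mathbb C^{n_1\times n_2}$ from measurements

$$b=\mathcal A(M)+z,\qquad \mathcal A(X)=\big(\operatorname{Tr}(A_i^*X)\big)_{i=1}^m. \tag{1}$$

The noise $z$ is arbitrary and may depend on $\mathcal A$ and $M$. We assume that $M$ lies in a known real-linear subspace $\mathcal L$, such as the space of all, real, Hermitian or Hankel matrices. We write $n=n_1+n_2$.

The map $\mathcal A$ has the M-RIP if it nearly preserves the Frobenius norm of all matrices of a given rank [30]. Nuclear norm minimization then recovers $M$ with an error bounded by a constant times the noise level [7]. Many structured maps have rank one matrices in their kernel, and for these one assumes incoherence instead.

**Definition 1.1.** A *frame* for $\mathcal L$ is a finite family $\mathcal E$ of $n_1\times n_2$ matrices such that

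$$\|H\|_\Sigma^2:=\frac1{|\mathcal E|}\sum_{E\in\mathcal E}|\operatorname{Tr}(E^*H)|^2\ \ge\ \|H\|_F^2\qquad\text{for all }H\in\mathcal L. \tag{2}$$

It is *tight* if equality always holds. Let $\Pi_U$ and $\Pi_V$ be the orthogonal projections onto the ranges of $M$ and $M^*$. The *coherence* of $M$ is

$$\nu(M)=\max_{E\in\mathcal E}\ \max\big\{\|\Pi_UE\|_F^2,\ \|E\Pi_V\|_F^2,\ \|E\|_F^2/n\big\}. \tag{3}$$

To *sample the frame* means to take $A_i=E_i/\sqrt m$, with $E_1,\dots,E_m$ independent and uniform in $\mathcal E$.

In the following examples $M$ is a $d\times d$ matrix of rank $r$, and $\mu\ge1$. Standard incoherence means that $\|\Pi_Ue_j\|_2^2\le\mu r/d$ and $\|\Pi_Ve_j\|_2^2\le\mu r/d$ for all $j$.

**(a) Any basis.** Let $\mathcal E=\{dW\}$, where $W$ runs through an orthonormal basis of matrices. If $\|\Pi_UW\|_F^2$ and $\|W\Pi_V\|_F^2$ are at most $\mu r/d$ for all $W$, then $\nu(M)\le\mu rd$. The standard basis gives matrix completion.

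**(b) Phase retrieval.** Let $\mathcal L$ be the Hermitian matrices and $\mathcal E=\{\sqrt{d(d+1)}\,vv^*\}$, where $v$ runs through the unit vectors of a complex projective 2-design. Then $\|H\|_\Sigma^2=\|H\|_F^2+(\operatorname{Tr}H)^2$. If $\|\Pi_Uv\|_2^2\le\mu r/d$ for all $v$, then $\nu(M)\le\mu r(d+1)$. Without some such condition, a 2-design may require order $d^2$ samples [14].

**(c) Distance geometry.** Let $\mathcal L$ be the real symmetric matrices with zero row sums and $\mathcal E=\{\frac d2(e_j-e_k)(e_j-e_k)^T\}_{j,k\le d}$. If $M$ is the Gram matrix of centered points, the measurements are scaled squared distances. Here $\|H\|_\Sigma^2=\|H\|_F^2+\frac14\sum_{j,k}(H_{jj}+H_{kk})^2$, and standard incoherence gives $\nu(M)\le2\mu rd$.

**(d) Hankel completion.** Let $\mathcal L$ be the Hankel matrices, and let $\mathcal E$ consist of the indicators of the antidiagonals, each scaled to have squared Frobenius norm $2d-1$. This frame is tight, and standard incoherence gives $\nu(M)\le2\mu r$.

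Exact recovery in such models is well developed. Gross [13] proved it in any basis, under an additional condition on the product of the left and right singular vectors. For matrix completion, Chen [8] removed that condition, and the optimal order $\mu rd\log d$ was reached recently [35]; see also [15], and [4] for nonconvex methods.

Less is known about stability. In our normalization, the bound of Candès and Plan [6] for matrix completion is $\sqrt d$ times the noise level. Dimension factors also occur in blind demixing [16]. Krahmer and Stöger [19] showed that, for matrix completion and blind deconvolution, such factors are unavoidable in any analysis that uses only feasibility and a smaller nuclear norm. For blind deconvolution, [18] gives a bound that scales with the square root of the noise level when the noise is small. Kelner et al. [17] obtained the factor $r^{1.5+o(1)}$ for incoherent matrix completion from about $dr^{2+o(1)}$ entries, with a perturbation fixed before sampling.

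One obstacle was pointed out by Davenport and Romberg [10]: the difference of two incoherent matrices need not be incoherent. Zilber and Nadler [36] proved an isometry for such differences in matrix completion. Their result is local, and its sample size is quadratic in the rank and the condition number. Liu [24] proved the M-RIP for bases whose elements all have small spectral norm.

### 1.2. Related iteratively reweighted least squares algorithms.

Daubechies et al. [9] analyzed IRLS for sparse vectors. Fornasier et al. [11] and Mohan and Fazel [27] developed the matrix algorithm IRLS-M, whose weights are negative powers of a regularization of $XX^*$. Convergence rates under null space properties are given in [22, 20], and local convergence for matrix completion is proved in [21].

Cai and Li [5] studied IRLS-M with noise. All their stability theorems assume the M-RIP. In the nonconvex case they also assume that the smoothing parameter tends to zero or that the limit is a global minimizer. They leave noisy matrix completion, phase retrieval and low rank plus sparse decomposition for future work [5, Remark 5 and Section 4].

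### 1.3. Contribution.

Fix $M\in\mathcal L$ with $\nu(M)\le\nu$, let $0<\delta\le1/10$, and sample any frame with

$$m\ge C\delta^{-2}\,\nu\,\log^2n\,\log^4(2m). \tag{4}$$

We prove that, with high probability,

$$\big(1-\tfrac\delta2\big)\|X-M\|_\Sigma\le\|\mathcal A(X-M)\|_2\le\big(1+\tfrac\delta2\big)\|X-M\|_\Sigma \tag{5}$$

for all $X\in\mathcal L$ with $\nu(X)\le\nu$. The distance from $X$ to $M$ is unrestricted and no condition number appears. In examples (a)–(d) the sample size is linear in the rank, up to logarithms.

Our main result, Theorem 3.3, is more general. It covers independent measurements that need not be bounded or identically distributed. It also applies to every $X$, with a correction term that is a minimum of weighted squared norms.

This term leads to an IRLS algorithm. On the event above, the algorithm converges from any starting point, and its limit satisfies

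$$\|\overline X-M\|_F\le(1+2\delta)\|z\|_2\qquad\text{for every }z.$$

The same bound holds at every stationary point of its nonconvex objective. To our knowledge, no efficient method was previously known to have even a dimension-free constant for arbitrary noise in the generality of example (a).

The algorithm is a modification of IRLS-M. It has weights on both sides, computes them by semidefinite programming, and penalizes the residual. We make no claim about the unmodified IRLS-M. The matrix $M$ must be fixed before sampling, and we do not claim that the logarithmic factors in (4) are optimal.

### 1.4. Organization.

Section 2 introduces the notation, the algorithm and its basic properties. Section 3 states and proves the convergence, isometry and stability theorems. Section 4 concludes.

## 2. IRLS algorithm with constrained weights.

### 2.1. Notation.

We use the real inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{Tr}(X^*Y)$ for matrices and vectors. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. We write $\Pi_U^\perp=I-\Pi_U$ and $\Pi_V^\perp=I-\Pi_V$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs.

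For a finite list $\mathbf B=(B_j)$ of matrices and positive semidefinite $P,Q$, define the *leverage*

$$\ell_{\mathbf B}(P,Q)=\max_j\ \max\{\operatorname{Tr}(B_j^*PB_j),\ \operatorname{Tr}(B_jQB_j^*)\}.$$

We write $\ell_{\mathcal A}$ when the list is $(A_1,\dots,A_m)$.

**Definition 2.1.** Fix $0<\gamma\le1$. A *weight set* is a nonempty subset of $\{P=P^*:\gamma I\preceq P\preceq I\}$ defined by finitely many nonstrict linear matrix inequalities. Let $\mathcal P$ and $\mathcal Q$ be weight sets of $n_1\times n_1$ and $n_2\times n_2$ matrices. A matrix $X$ is *admissible* if $PX=X=XQ$ for some $(P,Q)\in\mathcal P\times\mathcal Q$.

If $(P_M,Q_M)$ is such a pair for $M$, then $\Pi_U\preceq P_M$ and $\Pi_V\preceq Q_M$. Hence

$$\ell_{\mathbf B}(\Pi_U,\Pi_V)\le\ell_{\mathbf B}(P_M,Q_M). \tag{6}$$

### 2.2. IRLS-C algorithm.

Define

$$\|X\|_{P,Q}^2=\operatorname{Tr}\big(X^*(P^{-1}-I)X\big)+\operatorname{Tr}\big(X(Q^{-1}-I)X^*\big),\qquad \Phi(X)=\min_{\mathcal P\times\mathcal Q}\|X\|_{P,Q}^2. \tag{7}$$

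The function $\Phi$ is nonnegative and homogeneous of degree two, and it vanishes exactly on the admissible matrices. We consider, for $X\in\mathcal L$,

$$\mathcal J(X,P,Q)=\|\mathcal A(X)-b\|_2^2+\delta\|X\|_{P,Q}^2,\qquad F(X)=\|\mathcal A(X)-b\|_2^2+\delta\Phi(X). \tag{8}$$

---

**Algorithm 1** Iteratively reweighted least squares with constrained weights (IRLS-C)

**Input:** $b$, $\mathcal A$, $\mathcal L$, weight sets $\mathcal P,\mathcal Q$, a parameter $\delta>0$ and any $X^0\in\mathcal L$.

For $k=0,1,2,\dots$

1. Choose $P^k\in\arg\min_{P\in\mathcal P}\operatorname{Tr}((X^k)^*P^{-1}X^k)$.
2. Choose $Q^k\in\arg\min_{Q\in\mathcal Q}\operatorname{Tr}(X^kQ^{-1}(X^k)^*)$.
3. Set $X^{k+1}=\arg\min_{X\in\mathcal L}\mathcal J(X,P^k,Q^k)$.

---

**Remark 1.** Steps 1 and 2 are semidefinite programs, and Step 3 is a linear least squares problem. We assume that they are solved exactly.

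Suppose that $\mathcal P$ is cut out by a trace bound alone. Then the minimum in Step 1 is the squared cluster norm, or spectral box norm, of [26]. The eigenvalues of a minimizer are a multiple of the singular values of $X^k$, clipped to $[\gamma,1]$, so $(P^k)^{-1}$ is a clipped version of the nuclear norm weight of IRLS-M. A closely related nonconvex penalty, and its stationary points under the M-RIP, were studied in [28]. Here we use the weight sets to enforce small leverage.

Throughout, we write

$$N(X)=\big(\|X-M\|_F^2+\Phi(X)\big)^{1/2}.$$

The algorithm needs only the lower half of an isometry, which we isolate in a definition.

**Definition 2.2.** The map $\mathcal A$ has the *anchored restricted isometry property* (A-RIP) at $M\in\mathcal L$ with constant $\delta$ if $M$ is admissible and

$$\|\mathcal A(X-M)\|_2^2\ge\|X-M\|_F^2-\delta N(X)^2\qquad\text{for all }X\in\mathcal L. \tag{9}$$

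**Lemma 2.3.** *The function $\Phi$ is semialgebraic and continuously differentiable. If $(P,Q)$ attains the minimum in (7) at $X$, then $\Phi$ and $\|\cdot\|_{P,Q}^2$ have the same gradient at $X$. If $M$ is admissible, then*

$$\langle\nabla\Phi(X),X-M\rangle\ge\Phi(X)-2\|X-M\|_F^2. \tag{10}$$

*Proof.* Semialgebraicity follows from the Tarski–Seidenberg theorem. The identity

$$\operatorname{Tr}(X^*P^{-1}X)=\max_Y\ \{2\langle Y,X\rangle-\langle Y,PY\rangle\}$$

shows that its left side is jointly convex in $(X,P)$. Its minimum over the convex set $\mathcal P$ is therefore convex in $X$. The same holds for $Q$, so $g=\Phi+2\|\cdot\|_F^2$ is convex.

At $X$, the smooth function $\|\cdot\|_{P,Q}^2+2\|\cdot\|_F^2$ touches $g$ from above. Its gradient is thus the only subgradient of $g$ at $X$. A finite convex function with a unique subgradient at every point is continuously differentiable.

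Finally, since $\Phi(M)=0$, inequality (10) is a rearrangement of $g(M)\ge g(X)+\langle\nabla g(X),M-X\rangle$. $\square$

For the iterates of Algorithm 1, put

$$H^k=X^k-M,\qquad \Delta_k=F(X^k)-F(X^{k+1}),\qquad R_k=\Big(\frac{\|\mathcal A(H^k)\|_2^2+\delta\Phi(X^k)}{1-\delta}\Big)^{1/2}.$$

Gradients and stationary points of $F$ are always taken in $\mathcal L$.

**Lemma 2.4.** *Suppose that $\mathcal A$ has the A-RIP at $M$ with constant $0<\delta\le1/10$, and run Algorithm 1 with this $\delta$. Then Step 3 has a unique solution. With $L=2\|\mathcal A\|^2+4\delta/\gamma$, we have*

$$\Delta_k\ge(1-\delta)\|X^{k+1}-X^k\|_F^2,\qquad \|\nabla F(X^k)\|_F\le L\|X^{k+1}-X^k\|_F, \tag{11}$$

$$\|H^k\|_F\le R_k,\qquad \sqrt\delta\,N(X^k)\le R_k, \tag{12}$$

$$\|\mathcal A(H^k)\|_2^2-2\langle z,\mathcal A(H^k)\rangle+(1-3\delta)R_k^2\le2R_k\sqrt{\Delta_k/\gamma}. \tag{13}$$

*Proof.* For $D\in\mathcal L$, apply (9) to $X=M+tD$, divide by $t^2$, and let $t\to\infty$. Continuity and homogeneity of $\Phi$ give

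$$\|D\|_k^2:=\|\mathcal A(D)\|_2^2+\delta\|D\|_{P^k,Q^k}^2\ \ge\ \|\mathcal A(D)\|_2^2+\delta\Phi(D)\ \ge\ (1-\delta)\|D\|_F^2.$$

Thus Step 3 is strongly convex, and on $\mathcal L$,

$$\mathcal J(X,P^k,Q^k)=\mathcal J(X^{k+1},P^k,Q^k)+\|X-X^{k+1}\|_k^2.$$

This function majorizes $F$. By Lemma 2.3 it has the same value and gradient as $F$ at $X^k$. Writing $\langle\cdot,\cdot\rangle_k$ for the inner product of $\|\cdot\|_k$, we obtain

$$\Delta_k\ge\|X^k-X^{k+1}\|_k^2,\qquad \langle\nabla F(X^k),D\rangle=2\langle X^k-X^{k+1},D\rangle_k.$$

These relations and $\|D\|_{P,Q}^2\le2(\gamma^{-1}-1)\|D\|_F^2$ imply (11).

The first inequality in (12) is (9). The second follows from $\delta N(X^k)^2\le\delta R_k^2+(1-\delta)R_k^2$.

Next, $\|H^k\|_k^2\le R_k^2+2\delta(\gamma^{-1}-1)R_k^2\le R_k^2/\gamma$. The Cauchy–Schwarz inequality therefore gives

$$\langle\nabla F(X^k),H^k\rangle\le2R_k\sqrt{\Delta_k/\gamma}.$$

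On the other hand, (10) gives

$$\langle\nabla F(X^k),H^k\rangle\ge2\|\mathcal A(H^k)\|_2^2-2\langle z,\mathcal A(H^k)\rangle+\delta\Phi(X^k)-2\delta\|H^k\|_F^2.$$

By the definition of $R_k$ and (12), the right side is at least the left side of (13). $\square$

## 3. Convergence and stability of IRLS-C for incoherent measurements.

We first analyze the algorithm under the A-RIP, and then prove that random incoherent measurements have this property. The parameter in Algorithm 1 is always the stated A-RIP constant.

### 3.1. Convergence of IRLS-C algorithm.

**Theorem 3.1.** *Suppose that $\mathcal A$ has the A-RIP at $M$ with constant $0<\delta\le1/10$. For every $z$ and every $X^0\in\mathcal L$, the whole sequence $\{X^k\}$ converges to a stationary point $\overline X$ of $F$. Moreover,*

$$\|X^k-M\|_F\le3\|z\|_2+2e^{-\gamma k/20}F(X^0)^{1/2}. \tag{14}$$

The rate comes from testing the surrogate in the direction of the error, as in [22]. Convergence of the sequence follows the usual Łojasiewicz argument; see [3].

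*Proof.* Add $\|z\|_2^2$ to (13) and use $2R_k\sqrt{\Delta_k/\gamma}\le R_k^2/5+5\Delta_k/\gamma$. This gives

$$\|\mathcal A(X^k)-b\|_2^2+\tfrac12R_k^2\le\|z\|_2^2+5\Delta_k/\gamma.$$

Since $\delta\Phi(X^k)\le R_k^2$, it follows that $F(X^k)\le2\|z\|_2^2+10\Delta_k/\gamma$. Equivalently,

$$F(X^{k+1})-2\|z\|_2^2\le(1-\gamma/10)\big(F(X^k)-2\|z\|_2^2\big).$$

Hence

$$F(X^k)\le2\|z\|_2^2+e^{-\gamma k/10}F(X^0). \tag{15}$$

The triangle inequality gives $\sqrt{1-\delta}\,R_k\le F(X^k)^{1/2}+\|z\|_2$. Together with (12) and (15), this proves (14). In particular, the sequence is bounded.

Let $a_k=F(X^k)-\lim_jF(X^j)$. If some $a_k$ is zero, then the sequence is eventually constant by (11). Otherwise we use the gradient inequality of [23]: if $f$ is a $C^1$ semialgebraic function, then on any bounded set there are $\theta\in[0,1)$ and $c_0>0$ such that $\|\nabla f\|\ge c_0f^\theta$ wherever $f$ is positive and sufficiently small.

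Apply this to $f=F-\lim_jF(X^j)$. For large $k$, concavity and (11) give

$$a_k^{1-\theta}-a_{k+1}^{1-\theta}\ge(1-\theta)a_k^{-\theta}\Delta_k\ge\frac{(1-\theta)(1-\delta)c_0}{L}\|X^{k+1}-X^k\|_F.$$

The step lengths are therefore summable, and $\{X^k\}$ converges. In both cases the limit is stationary by (11). $\square$

### 3.2. Stability of IRLS-C algorithm.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, for every $k$,*

$$\|X^k-M\|_F\le(1+2\delta)\|z\|_2+3\sqrt{\Delta_k/\gamma}. \tag{16}$$

*Every stationary point $\overline X$ of $F$, including the limit of Algorithm 1, satisfies*

$$\|\overline X-M\|_F\le(1+2\delta)\|z\|_2.$$

**Remark 2.** The last term in (16) is observable. Start at $X^0=0$, take an integer $K\ge1/(\gamma\delta^2)$, and select the $k\in[K,2K)$ with the smallest $\Delta_k$. Then $\Delta_k\le F(X^K)/K$, so (15) and (16) give

$$\|X^k-M\|_F\le(1+7\delta)\|z\|_2+e^{-\gamma K/20}\|b\|_2.$$

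**Remark 3.** The constrained formulation of [5] can be treated too. Let $\|z\|_2\le\eta$, and let $\overline X$ be any stationary point of $\Phi$ over $\{X\in\mathcal L:\|\mathcal A(X)-b\|_2\le\eta\}$. Since $M$ is feasible, (10) gives $\Phi(\overline X)\le2\|\overline X-M\|_F^2$. Then (9) yields $\|\overline X-M\|_F\le2\eta/\sqrt{1-3\delta}$.

We now state the main theorem. Put

$$\Lambda=\log(n/\gamma)\log^2(2m).$$

For random $\mathcal A$, let $\|H\|_\Sigma^2=\mathbb E\|\mathcal A(H)\|_2^2$. This agrees with (2) for a sampled frame.

**Theorem 3.3.** *Fix $M\in\mathcal L$, weight sets $\mathcal P_0,\mathcal Q_0$, and numbers $0<\delta\le1/10$ and $0<\rho\le c\delta^2/\Lambda^2$. Let $A_1,\dots,A_m$ be independent random matrices such that*

$$\mathbb E\,\ell_{\mathcal A}(P,Q)\le\rho\qquad\text{for each }(P,Q)\in\mathcal P_0\times\mathcal Q_0.$$

*Define $\Phi$ and admissibility by means of the sets*

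$$\mathcal P=\{P\in\mathcal P_0:\max_i\operatorname{Tr}(A_i^*PA_i)\le\rho\},\qquad \mathcal Q=\{Q\in\mathcal Q_0:\max_i\operatorname{Tr}(A_iQA_i^*)\le\rho\}.$$

*With probability at least $1-4e^{-c\delta^2/\rho}$, the following holds. If $M$ is admissible, then*

$$\Big|\,\|\mathcal A(X-M)\|_2-\|X-M\|_\Sigma\Big|\le\frac\delta2N(X)\qquad\text{for all }X\in\mathbb C^{n_1\times n_2}. \tag{17}$$

*If, in addition, $\|H\|_\Sigma\ge\|H\|_F$ on $\mathcal L$, then $\mathcal A$ has the A-RIP at $M$ with constant $\delta$.*

**Corollary 3.4.** *Let $\mathcal E$ be a frame for $\mathcal L$, and fix $M\in\mathcal L$ with $\nu(M)\le\nu$. Take $\gamma=1/n$ and*

$$\mathcal P=\{\gamma I\preceq P\preceq I:\max_{E\in\mathcal E}\operatorname{Tr}(E^*PE)\le2\nu\},\qquad \mathcal Q=\{\gamma I\preceq Q\preceq I:\max_{E\in\mathcal E}\operatorname{Tr}(EQE^*)\le2\nu\}.$$

*Let $0<\delta\le1/10$, and sample the frame with $m$ satisfying (4). With probability at least $1-4e^{-c\delta^2m/\nu}$, inequality (5) holds for all $X\in\mathcal L$ with $\nu(X)\le\nu$, and $\mathcal A$ has the A-RIP at $M$ with constant $\delta$. On this event, Theorems 3.1 and 3.2 apply to all $z$ and $X^0$ simultaneously.*

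**Remark 4.** One may always use the largest $\nu$ allowed by (4), so the algorithm needs neither the rank nor the noise level. For the Pauli basis, every matrix of rank at most $r$ has coherence at most $rd$. The case $M=0$ of (5) then recovers Liu's M-RIP theorem [24].

**Remark 5.** For tight frames the leading constant one is optimal. Suppose that a decoder has error at most $C_1\|z\|_2$ for all $z$, both at $M\ne0$ and at the zero matrix. It must map $b=0$ to zero. Taking $z=-\mathcal A(M)$ and using (5) with $X=0$, we get $C_1\ge(1+\delta/2)^{-1}$.

It is also necessary to fix $M$ before sampling. In matrix completion, let $y$ be the indicator of the unobserved positions of the first row, and let $x$ be a sign vector. If at most half of that row is observed, then $xy^T$ has standard incoherence $\mu\le2$. Changing the sign of $x_1$ changes no observation.

The next corollary uses measurements that are unbounded and not identically distributed. It concerns blind demixing of $r$ signals, and $r=1$ is blind deconvolution.

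**Corollary 3.5.** *Let $w_1,\dots,w_m\in\mathbb C^{d_1}$ satisfy $\sum_iw_iw_i^*=I$ and $\|w_i\|_2^2\le\mu d_1/m$. For $j\le r$, fix nonzero $x_j\in\mathbb C^{d_1}$ and $y_j\in\mathbb C^{d_2}$ with $\max_i|w_i^*x_j|^2\le\mu\|x_j\|_2^2/m$. Observe*

$$b_i=\sum_{j=1}^rw_i^*x_jy_j^*g_{ij}+z_i,$$

*where the $g_{ij}$ are independent standard complex Gaussian vectors. Suppose that $0<\delta\le1/10$ and $m\ge C\delta^{-2}\mu r(d_1+d_2)\log^7(2m)$. With probability at least $1-2m^{-10}$, for every $z$ and every starting point, Algorithm 1 with the choices in Section 3.2.3 converges to a block diagonal matrix whose blocks satisfy*

$$\Big(\sum_{j=1}^r\|\overline X_j-x_jy_j^*\|_F^2\Big)^{1/2}\le(1+2\delta)\|z\|_2.$$

The last two theorems treat other kinds of noise, for a fixed map $\mathcal A$. Their leverage hypothesis holds by construction for the sets in Theorem 3.3. In Corollary 3.4 it holds with $\rho=2\nu/m$.

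**Theorem 3.6.** *Suppose that $\mathcal A$ has the A-RIP at $M$ with constant $0<\delta\le1/10$, and that $\ell_{\mathcal A}\le\rho$ on $\mathcal P\times\mathcal Q$. Let $z=z'+z''$, where $z''$ has independent centered entries of variance at most $\sigma^2$, and $z'$ is arbitrary. Then every stationary point of $F$ satisfies*

$$\|\overline X-M\|_F\le(1+2\delta)\|z'\|_2+\zeta,$$

*where $\zeta\ge0$ is a function of $z''$ and $\mathbb E\zeta\le C\sigma\sqrt{\rho m/\delta}\,\log(n/\gamma)$.*

In example (a), with $\delta=1/10$, this gives $\mathbb E\zeta\le C\sigma\sqrt{\mu rd}\log(2d)$. The rate under the M-RIP with Gaussian noise is $\sigma\sqrt{rd}$ [7].

For gross errors, write $i\sim j$ if $A_i^*A_j\ne0$ or $A_iA_j^*\ne0$. For $\kappa\ge0$ put

$$\mathcal S=\Big\{s\in[1/m,1]^m:\ \sum_{j\sim i}s_j\le\kappa+1\text{ for all }i\Big\}.$$

The *augmented problem* has the unknown $X\oplus\operatorname{diag}(v)$, with $X\in\mathcal L$ and $v\in\mathbb C^m$, and the measurement map $\mathcal A(X)+v$. Its weight sets are $\{P\oplus\operatorname{diag}(s):P\in\mathcal P,\ s\in\mathcal S\}$ and $\{Q\oplus I:Q\in\mathcal Q\}$, with lower bound $\min\{\gamma,1/m\}$.

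**Theorem 3.7.** *Suppose that $\mathcal A$ has the A-RIP at $M$ with constant $\delta>0$, and that $\ell_{\mathcal A}\le\rho$ on $\mathcal P\times\mathcal Q$. Let $b=\mathcal A(M)+v^\star+z$, where for each $i$ at most $\kappa$ indices $j\sim i$ have $v^\star_j\ne0$. If*

$$\delta':=\delta+4\sqrt{\rho(\kappa+1)}\le1/10,$$

*then Algorithm 1 for the augmented problem, with parameter $\delta'$, converges from every starting point. Its limit satisfies*

$$\big(\|\overline X-M\|_F^2+\|\overline v-v^\star\|_2^2\big)^{1/2}\le(1+2\delta')\|z\|_2.$$

**Remark 6.** In Corollary 3.4 with $\delta=1/20$, one may take $\kappa=cm/\nu$. In matrix completion, $i\sim j$ means that two samples share a row or a column. In distance geometry it can hold only if two distances share a point. So $cm/(\mu rd)$ arbitrary errors are tolerated in every row and column, or at every point, out of an expected number of samples of order $m/d$. Their positions and values may depend on $\mathcal A$.

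#### 3.2.1. Proof of Theorem 3.2.

*Proof.* Since $\|\mathcal A(H^k)\|_2^2-2\langle z,\mathcal A(H^k)\rangle\ge-\|z\|_2^2$, inequality (13) gives

$$(1-3\delta)R_k^2\le\|z\|_2^2+2R_k\sqrt{\Delta_k/\gamma}.$$

For nonnegative numbers, $R^2\le p+qR$ implies $R\le\sqrt p+q$. For $\delta\le1/10$ we have $(1-3\delta)^{-1/2}\le1+2\delta$ and $2/(1-3\delta)\le3$. Hence (16) follows from (12).

If $X^0$ is stationary, then Lemma 2.3 shows that it minimizes $\mathcal J(\cdot,P^0,Q^0)$. Thus $X^1=X^0$ and $\Delta_0=0$, and (16) gives the second assertion. $\square$

#### 3.2.2. Proof of Theorem 3.3.

We call a matrix $H$ *normalized for* $(P,Q)$ if

$$\|H\|_F\le1,\qquad\|P^{-1/2}H\Pi_V^\perp\|_F\le1,\qquad\|\Pi_U^\perp HQ^{-1/2}\|_F\le1. \tag{18}$$

For any matrix $B$,

$$\operatorname{Tr}(B^*H)=\operatorname{Tr}\big((B\Pi_V)^*H\big)+\operatorname{Tr}\big((P^{1/2}B)^*P^{-1/2}H\Pi_V^\perp\big). \tag{19}$$

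Therefore a normalized $H$ satisfies

$$|\operatorname{Tr}(B^*H)|\le\|B\Pi_V\|_F+\|P^{1/2}B\|_F. \tag{20}$$

**Lemma 3.8.** *Let $X\ne M$, and let $(P,Q)$ attain the minimum in (7) at $X$. Then $(X-M)/N(X)$ is normalized for $(P,Q)$.*

*Proof.* Since $(X-M)\Pi_V^\perp=X\Pi_V^\perp$,

$$\|P^{-1/2}(X-M)\Pi_V^\perp\|_F^2=\|(X-M)\Pi_V^\perp\|_F^2+\|(P^{-1}-I)^{1/2}X\Pi_V^\perp\|_F^2\le N(X)^2.$$

The third inequality in (18) follows in the same way from $\Pi_U^\perp M=0$. The first is immediate. $\square$

Let $\mathbf B$ be a list and $\tau>0$. If $\ell_{\mathbf B}(\Pi_U,\Pi_V)\le\tau$, define $\mathcal K_\tau(\mathbf B)$ as the set of matrices that are normalized for some pair with

$$\gamma I\preceq P\preceq I,\qquad\gamma I\preceq Q\preceq I,\qquad\ell_{\mathbf B}(P,Q)\le\tau.$$

Otherwise let $\mathcal K_\tau(\mathbf B)$ be empty. This set does not depend on the order of the list, and it contains zero whenever it is nonempty.

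The next lemma is the central estimate. It is uniform over $(P,Q)$, and it is the reason for using weights on both sides. The representation $Y=SG+GT$ in its proof is an idea from the theory of noncommutative Khintchine inequalities [25, 29].

**Lemma 3.9.** *If $\mathcal K=\mathcal K_\tau(\mathbf B)$ is nonempty, then for every complex vector $a$,*

$$\mathbb E\sup_{H\in\mathcal K}\Big|\Big\langle\sum_j\varepsilon_ja_jB_j,\ H\Big\rangle\Big|\le C\sqrt\tau\,\log(n/\gamma)\,\|a\|_2.$$

*Proof.* By scaling, assume that $\tau=1$ and $\|a\|_2=1$. Put $Y=\sum_j\varepsilon_ja_jB_j$ and decompose

$$H=\Pi_UH+\Pi_U^\perp H\Pi_V+H_c,\qquad H_c=\Pi_U^\perp H\Pi_V^\perp.$$

The first two terms contribute at most $\|\Pi_UY\|_F+\|Y\Pi_V\|_F$ to $|\langle Y,H\rangle|$. The expectation of this sum is at most $2$, because $\mathbb E\|\Pi_UY\|_F^2=\sum_j|a_j|^2\|\Pi_UB_j\|_F^2\le1$, and likewise on the right.

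To treat $H_c$, define

$$S=\Big(\sum_j|a_j|^2B_jB_j^*+\frac In\Big)^{1/2},\qquad T=\Big(\sum_j|a_j|^2B_j^*B_j+\frac In\Big)^{1/2}.$$

These matrices depend neither on $H$ nor on the signs. Since $\mathcal K$ is nonempty, $\gamma\|B_j\|_F^2\le1$ for all $j$. So the spectra of $S$ and $T$ lie in $[\alpha,\beta]$, where $\alpha=n^{-1/2}$ and $\beta=(2/\gamma)^{1/2}$.

Let $H\in\mathcal K$, with associated pair $(P,Q)$. The leverage bounds give $\operatorname{Tr}(S^2P)\le2$ and $\operatorname{Tr}(S^2\Pi_U)\le2$. By (18) and $\|P\|\le1$,

$$\|SH_c\|_*\le\|S(I-\Pi_U)P^{1/2}\|_F\,\|P^{-1/2}H\Pi_V^\perp\|_F\le\|SP^{1/2}\|_F+\|S\Pi_U\|_F\le2\sqrt2.$$

Using $Q$ and $\Pi_V$ in the same way gives $\|H_cT\|_*\le2\sqrt2$.

Now set

$$G_j=\int_0^\infty e^{-tS}a_jB_je^{-tT}\,dt,\qquad G=\sum_j\varepsilon_jG_j.$$

Differentiating the integrand shows that $SG_j+G_jT=a_jB_j$. Hence $Y=SG+GT$, and for all $H\in\mathcal K$,

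$$|\langle Y,H_c\rangle|=|\langle G,\ SH_c+H_cT\rangle|\le4\sqrt2\,\|G\|. \tag{21}$$

It remains to bound $\mathbb E\|G\|$. For a unit vector $x$, Minkowski's inequality and $\|e^{-tT}\|\le1$ give

$$\Big(\sum_j\|G_j^*x\|_2^2\Big)^{1/2}\le\int_0^\infty\Big(\sum_j|a_j|^2\|B_j^*e^{-tS}x\|_2^2\Big)^{1/2}dt\le\int_0^\infty\|Se^{-tS}x\|_2\,dt.$$

The last integrand is at most $\beta$ for $t\le1/\beta$, and at most $\alpha e^{-\alpha t}$ for $t\ge1/\alpha$. These two ranges contribute at most $2$. By the Cauchy–Schwarz inequality and the spectral theorem, the middle range contributes at most

$$\Big(\int_{1/\beta}^{1/\alpha}\frac{dt}t\Big)^{1/2}\Big(\int_0^\infty t\|Se^{-tS}x\|_2^2\,dt\Big)^{1/2}=\frac12\sqrt{\log(\beta/\alpha)}.$$

The same argument applies with $G_j$ and $T$ in place of $G_j^*$ and $S$. Thus

$$\varsigma^2:=\max\Big\{\Big\|\sum_jG_jG_j^*\Big\|,\ \Big\|\sum_jG_j^*G_j\Big\|\Big\}\le C\log(n/\gamma).$$

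The matrix Rademacher inequality [33, Theorem 4.1.1] states that $\mathbb E\|G\|\le\varsigma\sqrt{2\log n}$. Together with (21), this completes the proof. $\square$

We pass from this linear process to a quadratic one by chaining in $\ell_\infty$, as in [31]. The use of shattering to obtain the entropy bound follows [32]; see [12] for an application of that method to matrix completion.

We need two standard results. A set $\mathcal G\subset\mathbb R^l$ is said to *$s$-shatter* $J\subset\{1,\dots,l\}$ if there are levels $(r_j)_{j\in J}$ such that, for every choice of signs $(\varepsilon_j)_{j\in J}$, some $f\in\mathcal G$ satisfies $\varepsilon_j(f_j-r_j)\ge s$ for all $j\in J$.

- **Covering bound** ([1], [2, Theorem 12.8]). Let $\mathcal G\subset[-2,2]^l$ and $0<s\le2$. If $\mathcal G$ does not $(s/4)$-shatter any set with more than $D$ elements, then its $\ell_\infty$ covering number satisfies $\log\mathcal N(\mathcal G,s)\le C(1+D)\log^2(8l/s)$.

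- **Dudley's inequality** ([34, Theorem 8.1.6]). If a process on $\mathcal G$ satisfies $\|Z_f-Z_g\|_{\psi_2}\le K\|f-g\|_\infty$, then with probability at least $1-2e^{-t^2}$,
$$\sup_{f,g\in\mathcal G}|Z_f-Z_g|\le CK\Big(\int_0^\infty\sqrt{\log\mathcal N(\mathcal G,s)}\,ds+t\operatorname{diam}_\infty\mathcal G\Big).$$

**Lemma 3.10.** *Let $\mathbf B=(B_1,\dots,B_{2m})$, and define*

$$\mathcal F=\big\{(\operatorname{Tr}(B_j^*H))_{j\le2m}:H\in\mathcal K_\tau(\mathbf B)\big\},\qquad Z_f=\sum_{i=1}^m\varepsilon_i\big(|f_i|^2-|f_{m+i}|^2\big).$$

*For $t\ge0$, with probability at least $1-2e^{-t^2}$,*

$$|Z_f|\le C\sqrt\tau\,(\Lambda+t)\|f\|_2\qquad\text{for all }f\in\mathcal F.$$

*Proof.* We may assume that $\tau=1$ and that $\mathcal F$ is nonempty. Then $0\in\mathcal F$, and $\|f\|_\infty\le2$ on $\mathcal F$ by (20).

Suppose that $\operatorname{Re}\mathcal F$ $s$-shatters $J$. Lemma 3.9, with $a$ the indicator of $J$, gives

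$$s|J|\le\mathbb E\sup_{f\in\mathcal F}\sum_{j\in J}\varepsilon_j\operatorname{Re}f_j\le C\log(n/\gamma)\sqrt{|J|}.$$

So $|J|\le Cs^{-2}\log^2(n/\gamma)$. Multiplying $a$ by the imaginary unit gives the same bound for $\operatorname{Im}\mathcal F$. Covering real and imaginary parts separately, we obtain

$$\sqrt{\log\mathcal N(\mathcal F,s)}\le Cs^{-1}\log(n/\gamma)\log(2m)\qquad\text{for }1/m\le s\le2.$$

For $s<1/m$, a grid gives $\log\mathcal N(\mathcal F,s)\le4m\log(C/s)$. For $s\ge2$, one ball suffices. Therefore

$$\int_0^\infty\sqrt{\log\mathcal N(\mathcal F,s)}\,ds\le C\Lambda.$$

The same bound holds for every subset of $\mathcal F$, after doubling $C$.

On $\mathcal F_R=\{f\in\mathcal F:\|f\|_2\le R\}$ we have

$$\Big(\sum_j\big(|f_j|^2-|g_j|^2\big)^2\Big)^{1/2}\le2R\|f-g\|_\infty.$$

Hence $\|Z_f-Z_g\|_{\psi_2}\le CR\|f-g\|_\infty$. By Dudley's inequality, $\sup_{\mathcal F_R}|Z_f|\le CR(\Lambda+t)$ with probability at least $1-2e^{-t^2}$.

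Every $f\in\mathcal F$ has $\|f\|_2\le2\sqrt{2m}$. Apply the last estimate to $R=2,4,\dots,2^q$, where $q=\lceil\log_2(2\sqrt{2m})\rceil$, with $\sqrt{t^2+\log q}$ in place of $t$. A union bound proves the claim for all $f$ with $\|f\|_2>1$. If $\|f\|_2\le1$, then $|Z_f|\le\|f\|_2^2\le\|f\|_2$. $\square$

*Proof of Theorem 3.3.* If $M$ is not admissible for $(\mathcal P_0,\mathcal Q_0)$, there is nothing to prove. Otherwise (6) gives $\mathbb E\,\ell_{\mathcal A}(\Pi_U,\Pi_V)\le\rho$.

Let $\mathcal B$ be the event that $M$ is admissible for $(\mathcal P,\mathcal Q)$ and (17) fails. Since these weight sets depend on the sample, we symmetrize with a second sample. Let $\mathcal A'$ be an independent copy of $\mathcal A$, and put $\mathbf B=(A_1,\dots,A_m,A_1',\dots,A_m')$. Let $\mathcal B'$ be the event that

$$\big|\,\|\mathcal A(H)\|_2-\|\mathcal A'(H)\|_2\big|>\delta/4\qquad\text{for some }H\in\mathcal K_{8\rho}(\mathbf B).$$

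Both events are semialgebraic in the measurement matrices, hence measurable. We claim that

$$\mathbb P(\mathcal B)\le2\,\mathbb P(\mathcal B'). \tag{22}$$

Fix $\mathcal A\in\mathcal B$. By (6), $\ell_{\mathcal A}(\Pi_U,\Pi_V)\le\rho$. By Lemma 3.8, there are $(P,Q)\in\mathcal P\times\mathcal Q$ and a matrix $H$, normalized for this pair, with

$$\big|\,\|\mathcal A(H)\|_2-\|H\|_\Sigma\big|>\delta/2.$$

Keep $H,P,Q$ fixed and consider the randomness of $\mathcal A'$. By Markov's inequality, both $\ell_{\mathcal A'}(P,Q)$ and $\ell_{\mathcal A'}(\Pi_U,\Pi_V)$ are at most $8\rho$ with probability at least $3/4$. In that case $H\in\mathcal K_{8\rho}(\mathbf B)$.

Put $\xi_i=|\mathcal A'(H)_i|^2$. By (20), $\mathbb E\max_i\xi_i\le4\rho$. Symmetrization and the Cauchy–Schwarz inequality give

$$\mathbb E\Big|\sum_i\xi_i-\|H\|_\Sigma^2\Big|\le2\,\mathbb E\Big(\sum_i\xi_i^2\Big)^{1/2}\le2\big(\mathbb E\max_i\xi_i\big)^{1/2}\|H\|_\Sigma\le4\sqrt\rho\,\|H\|_\Sigma.$$

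It follows that $\mathbb E\big|\|\mathcal A'(H)\|_2-\|H\|_\Sigma\big|\le4\sqrt\rho$; this is trivial if $\|H\|_\Sigma=0$. With probability at least $3/4$, this deviation is at most $16\sqrt\rho$, which is at most $\delta/4$ when $c$ is small. Thus $\mathcal B'$ has conditional probability at least $1/2$, and (22) follows.

Next, exchange $A_i$ and $A_i'$ whenever $\varepsilon_i=-1$. This preserves the distribution of $\mathbf B$ and leaves $\mathcal K_{8\rho}(\mathbf B)$ unchanged. Suppose that $\mathcal B'$ occurs after the exchange, for a matrix $H$ with associated vector $f\in\mathcal F$. Let $u$ and $u'$ be the two norms in the definition of $\mathcal B'$. Then $u^2+u'^2=\|f\|_2^2$ and

$$|Z_f|=|u-u'|\,(u+u')>\frac\delta4\|f\|_2.$$

Apply Lemma 3.10 conditionally on $\mathbf B$, with $\tau=8\rho$ and $t$ a small absolute multiple of $\delta/\sqrt\rho$. Since $\rho\le c\delta^2/\Lambda^2$, we obtain $\mathbb P(\mathcal B')\le2e^{-c\delta^2/\rho}$. With (22), this proves (17).

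Finally, assume that $\|\cdot\|_\Sigma\ge\|\cdot\|_F$ on $\mathcal L$. For $X\in\mathcal L$ put $h=\|X-M\|_F\le N(X)$. Then (17) gives

$$\|\mathcal A(X-M)\|_2^2\ge\big(h-\tfrac\delta2N(X)\big)_+^2\ge h^2-\delta hN(X)\ge h^2-\delta N(X)^2,$$

which is (9). $\square$

#### 3.2.3. Proofs of Corollaries 3.4 and 3.5.

In both proofs we use $P_M=\Pi_U+\gamma\Pi_U^\perp$ and $Q_M=\Pi_V+\gamma\Pi_V^\perp$.

*Proof of Corollary 3.4.* By (3),

$$\operatorname{Tr}(E^*P_ME)\le\|\Pi_UE\|_F^2+\|E\|_F^2/n\le2\nu,$$

and likewise for $Q_M$. So $M$ is admissible. For the same reason, every $X$ with $\nu(X)\le\nu$ is admissible.

Take the sets in the corollary as $\mathcal P_0,\mathcal Q_0$, and let $\rho=2\nu/m$. Then $\ell_{\mathcal A}\le\rho$ surely on $\mathcal P_0\times\mathcal Q_0$, so the additional constraints in Theorem 3.3 remove nothing. Since $\log(n/\gamma)=2\log n$, condition (4) gives $\rho\le c\delta^2/\Lambda^2$. Theorem 3.3 yields (17) and the A-RIP. For admissible $X\in\mathcal L$ we have $N(X)=\|X-M\|_F\le\|X-M\|_\Sigma$, so (17) implies (5). $\square$

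*Proof of Corollary 3.5.* Let $\mathcal L$ consist of the block diagonal matrices with $r$ blocks of size $d_1\times d_2$. Put

$$M=\bigoplus_jx_jy_j^*,\qquad A_i=\bigoplus_jw_ig_{ij}^*,\qquad\gamma=\frac1{d_1+d_2}.$$

For $H\in\mathcal L$ we have $\|H\|_\Sigma^2=\sum_{i,j}\|H_j^*w_i\|_2^2=\|H\|_F^2$. Writing $P_{jj}$ and $Q_{jj}$ for the diagonal blocks, define

$$\mathcal P_0=\{\gamma I\preceq P\preceq I:\max_{i,j}w_i^*P_{jj}w_i\le2\mu/m\},\qquad\mathcal Q_0=\{\gamma I\preceq Q\preceq I:\max_j\operatorname{Tr}Q_{jj}\le2\}.$$

The hypotheses imply $(P_M,Q_M)\in\mathcal P_0\times\mathcal Q_0$. For a fixed pair in this product,

$$\operatorname{Tr}(A_i^*PA_i)=\sum_jw_i^*P_{jj}w_i\,\|g_{ij}\|_2^2,\qquad\operatorname{Tr}(A_iQA_i^*)=\|w_i\|_2^2\sum_jg_{ij}^*Q_{jj}g_{ij}.$$

Each of these $2m$ variables has the form $\xi=\sum_l\lambda_l\chi_l$, with independent standard exponential $\chi_l$, with $\lambda_l\ge0$, and with $\sum_l\lambda_l\le\rho_0:=2\mu r(d_1+d_2)/m$. Therefore

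$$\mathbb Ee^{\xi/(2\rho_0)}=\prod_l\Big(1-\frac{\lambda_l}{2\rho_0}\Big)^{-1}\le2,\qquad\text{and so}\qquad\mathbb Ee^{\ell_{\mathcal A}(P,Q)/(2\rho_0)}\le4m.$$

Take $\rho=2\rho_0\log(4m^{11})$, and run Algorithm 1 with the sets $\mathcal P,\mathcal Q$ of Theorem 3.3. Jensen's inequality gives $\mathbb E\,\ell_{\mathcal A}(P,Q)\le\rho$. Markov's inequality, applied to $(P_M,Q_M)$, shows that $M$ is admissible with probability at least $1-m^{-10}$.

Taking traces in $\sum_iw_iw_i^*=I$ shows that $\mu\ge1$. Hence $m\ge r(d_1+d_2)$ and $\log(n/\gamma)\le2\log m$. For large $C$, the assumed sample size therefore gives both $\rho\le c\delta^2/\Lambda^2$ and $4e^{-c\delta^2/\rho}\le m^{-10}$. Theorems 3.1–3.3 complete the proof. $\square$

#### 3.2.4. Proofs of Theorems 3.6 and 3.7.

*Proof of Theorem 3.6.* Let $\mathcal K=\mathcal K_\rho(A_1,\dots,A_m)$ and

$$\omega=\sup_{H\in\mathcal K}|\langle z'',\mathcal A(H)\rangle|=\sup_{H\in\mathcal K}\Big|\Big\langle\sum_iz_i''A_i,\ H\Big\rangle\Big|.$$

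Symmetrization, followed by Lemma 3.9 conditionally on $z''$, gives

$$\mathbb E\omega\le C\sqrt\rho\,\log(n/\gamma)\,\mathbb E\|z''\|_2\le C\sigma\sqrt{\rho m}\,\log(n/\gamma).$$

Start Algorithm 1 at a stationary point $X^0=\overline X$, so that $\Delta_0=0$. By (6), Lemma 3.8 and (12),

$$\langle z'',\mathcal A(H^0)\rangle\le\omega N(X^0)\le\omega R_0/\sqrt\delta.$$

Hence (13) gives $(1-3\delta)R_0^2\le\|z'\|_2^2+2\omega R_0/\sqrt\delta$. As in the proof of Theorem 3.2, the assertion follows with $\zeta=3\omega/\sqrt\delta$. $\square$

*Proof of Theorem 3.7.* We show that the augmented map has the A-RIP at $M\oplus\operatorname{diag}(v^\star)$ with constant $\delta'$. Its penalty is $\Phi(X)+\Psi(v)$, where

$$\Psi(v)=\min_{s\in\mathcal S}\sum_i(s_i^{-1}-1)|v_i|^2.$$

Let $\Gamma$ be the support of $v^\star$. The vector $s^\star$ that equals $1$ on $\Gamma$ and $1/m$ elsewhere belongs to $\mathcal S$. So $M\oplus\operatorname{diag}(v^\star)$ is admissible.

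Fix $X\in\mathcal L$, let $(P,Q)$ attain the minimum in (7), and put $\beta=\sqrt{\rho(\kappa+1)}$. Let $(D_i)$ be either of the lists $(A_i\Pi_V)$ and $(P^{1/2}A_i)$. Then $|\operatorname{Tr}(D_i^*D_j)|\le\rho$, and this trace vanishes unless $i\sim j$.

For $s\in\mathcal S$, the Gram matrix of $(\sqrt{s_i}D_i)$ is similar to $(\operatorname{Tr}(D_i^*D_j)s_j)_{i,j}$. The absolute row sums of the latter are at most $\beta^2$, so the Gram matrix has norm at most $\beta^2$. By (19) and Lemma 3.8,

$$\Big(\sum_is_i|\mathcal A(X-M)_i|^2\Big)^{1/2}\le2\beta N(X)\qquad\text{for all }s\in\mathcal S. \tag{23}$$

Given $v$, let $s$ attain the minimum defining $\Psi(v)$, and put $N'=(\|v-v^\star\|_2^2+\Psi(v))^{1/2}$. Since $v^\star$ vanishes outside $\Gamma$,

$$\sum_{i\in\Gamma}|v_i-v_i^\star|^2\le N'^2,\qquad\sum_{i\notin\Gamma}s_i^{-1}|v_i-v_i^\star|^2\le N'^2.$$

Apply the Cauchy–Schwarz inequality and (23), with $s^\star$ on $\Gamma$ and with $s$ outside $\Gamma$. We get

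$$2|\langle\mathcal A(X-M),\,v-v^\star\rangle|\le8\beta N(X)N'\le4\beta\big(N(X)^2+N'^2\big).$$

Combining this with (9) gives

$$\|\mathcal A(X-M)+v-v^\star\|_2^2\ge\|X-M\|_F^2+\|v-v^\star\|_2^2-\delta'\big(N(X)^2+N'^2\big).$$

This is the A-RIP for the augmented problem, and Theorems 3.1 and 3.2 apply. $\square$

## 4. Conclusions.

We have shown that about $\nu\log^2n\log^4m$ random samples of any finite frame give a restricted isometry anchored at a fixed matrix of coherence at most $\nu$. The estimate extends to all matrices with a correction that is a minimum of weighted squared norms. IRLS with the corresponding constrained weights converges globally. Its noise amplification is at most $1+2\delta$, at the cost of a factor $\delta^{-2}$ in the sample size.

Two questions remain open here. One is the smallest possible logarithmic factor in (4). The other is whether the semidefinite programs in the weight update can be replaced by an explicit formula without losing these guarantees.
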